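# The Riesz Energy Is the Exact Minimax Constant: Does ICA Pay for Many Environments?

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurately can one of $d$ Gaussian sources be separated when their variances differ between $K$ environments? Bi et al. (2026) showed that the minimax risk has order $E_j/n$, where $E_j$ is a Riesz energy of the variance signatures. Their upper bound requires environments of equal size, and a sample larger than $Kd$ divided by a nearest-neighbour gap. For known signatures we prove that the risk is $(1+o(1))E_j/n$ as soon as $n\ge E_j\,\mathrm{polylog}(n)$. This holds for every $K$ and all environment sizes, down to one observation per environment. When the whitening is unknown, the same holds with the Cramér–Rao energy of the non-orthogonal model. For a fixed number of equal environments, $E_j/n\to0$ is enough.

## 1 Introduction

Independent component analysis (ICA) seeks the sources $s$ behind observations $x=As$. For Gaussian sources this is possible when their variances change between environments (Pham and Cardoso, 2001). The vector $\mathbf p_j$ of variances of source $j$ is called its signature. If environment $k$ holds a fraction $\pi_k$ of the $n$ observations, put

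$$S_{aj}=\sum_k\pi_k\frac{(\mathbf p_a(k)-\mathbf p_j(k))^2}{\mathbf p_a(k)\mathbf p_j(k)},\qquad E_j=\sum_{a\ne j}S_{aj}^{-1}.\tag{1}$$

Bi et al. (2026, Theorems 1–2) bound the risk for source $j$ from below by $cE_j/(n+E_j)$. They bound it from above by $CE_j/n$ when the sizes are equal and $n\gtrsim K(d+\log n)/S_{\rm nn}(j)$, where $S_{\rm nn}(j)=\min_{a\neq j}S_{aj}$. This threshold can exceed $E_j$ by a power of $d$ and by a further factor $K$. They ask whether the rate can be reached near the necessary sample size, and whether it persists for arbitrary sizes. They also give evidence that their estimator needs the factor $K$.

**This paper.** We determine the leading term of the minimax risk, under a condition that involves only $n$ and the energy.

**Contributions.**

1. **The exact constant.** The risk is at least $(1-CE_j/n)E_j/n$. An analogous bound holds with unknown whitening (Theorem 1).
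2. **Any number of environments, of any sizes.** Both bounds are attained to first order once $n\ge E_j\,\mathrm{polylog}(n)$. No constant depends on $K$ or on the sizes (Theorem 2, our main result).
3. **No logarithm at fixed $K$.** With equal sizes, the exact constant is attained whenever consistent estimation is possible (Theorem 3).

| | Sample size | Minimax risk | Sizes |
|---|---|---|---|
| Bi et al. (2026) | $n\gtrsim K(d+\log n)/S_{\rm nn}(j)$ | $\asymp E_j/n$ | equal |
| Theorem 2, every $K$ | $n\ge E_j\,\mathrm{polylog}(n)$ | $(1+o(1))E_j/n$ | arbitrary |
| Theorem 3, fixed $K$ | $n\gg E_j$ | $(1+o(1))E_j/n$ | equal |

*Table 1. Known signatures and known whitening. Note that $E_j\le d/S_{\rm nn}(j)$.*

**Relation to prior work.** The closest work is Bi et al. (2026). At fixed $d$ and $K$ our constants are the classical efficiency bounds (Flury, 1986; Pham and Cardoso, 2001). Koltchinskii et al. (2020) study high-dimensional efficiency for a single covariance matrix. Our lower bound follows the equivariant van Trees method of Wahl (2021).

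The upper bounds also borrow several ideas:

- Stefanski (1989) removes bias with complex noise. Chen et al. (2021) and Cheng et al. (2021) use asymmetry to debias spectral methods.
- Von Soosten and Warzel (2019) control a resolvent as a martingale.
- Our convex fit is a matrix form of the Dantzig selector (Candès and Tao, 2007).
- Simulated exchangeable variables appear in knockoffs (Barber and Candès, 2015). Deleting ours is a form of random paving (Bourgain and Tzafriri, 1991; Tropp, 2008).
- Theorem 3 uses the Clifford pencil of Loring (2015). Both estimators end with Le Cam's one-step correction.

## 2 Setting and signature geometry

**Model.** Environment $k$ supplies $n_k\ge1$ independent observations $x=As\in\mathbb R^d$, where $s$ is centred Gaussian with covariance $\operatorname{diag}(\mathbf p_1(k),\dots,\mathbf p_d(k))$. Here $d\ge2$, $n=\sum_kn_k\ge3$ and $\pi_k=n_k/n$. The signatures are known, lie in $[1/B,B]^K$, and satisfy $\sum_k\pi_k\mathbf p_a(k)=1$. We fix a source $j$ whose signature differs from all others.

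**Scope.** With *known whitening*, $A$ ranges over $\mathrm O(d)$ and we set $E=E_j$. With *unknown whitening*, $A$ ranges over all invertible matrices and we set $E=E_j^{\rm PC}$, where

$$E_j^{\rm PC}=\sum_{a\ne j}\frac1{S_{aj}^{\rm PC}},\qquad S^{\rm PC}_{aj}=\sum_k\pi_k\frac{\mathbf p_a(k)}{\mathbf p_j(k)}-\Big(\sum_k\pi_k\frac{\mathbf p_j(k)}{\mathbf p_a(k)}\Big)^{-1}.\tag{2}$$

The two energies agree up to a factor depending on $B$. Every result below covers both cases, with $\epsilon=E/n$.

**Loss.** An unmixing direction $\hat b$ has loss $\rho_j=1-z_j^2/|z|^2$, where $z=A^\top\hat b$. For orthogonal $A$ this is the squared sine of its angle to column $j$. Let $\mathcal R_j=\inf_{\hat b}\sup_A\mathbb E\rho_j$, with randomised estimators allowed. Unless stated otherwise, $c$, $C$, $\lesssim$ and $\asymp$ involve constants depending only on $B$.

## 3 The Riesz constant

### 3.1 A lower bound with constant one

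**Theorem 1 (Lower bound).** *For all $n$, $d$, $K$ and sizes, $\mathcal R_j\ge\epsilon(1-C\epsilon)$ and $\mathcal R_j\ge c\min(1,\epsilon)$.*

The proof (Appendix A) integrates by parts along the least favourable perturbation of each pair $(a,j)$.

### 3.2 Attainment, uniformly in $K$

**Theorem 2 (Attainment for every design).** *There are an absolute constant $C_0$ and a constant $C=C(B)$ such that, for all $d$, $K$, sizes and signatures,*

$$n\ge E\,(C\log n)^{C_0}\quad\Longrightarrow\quad\mathcal R_j\le\frac En\Big(1+C\Big(\frac En\Big)^{1/C_0}\Big).$$

*The estimator consists of matrix decompositions and semidefinite programs of size polynomial in $n$.*

After rescaling, source $j$ has constant variance. Its unmixing direction $b$ then solves $\sum_tG_t\,\mathbb E[x_tx_t^\top]\,b=0$ for any matrices $G_t$ that sum to zero. We call such a family an instrument. It gives $d$ equations however large $K$ is, so the task is to learn an instrument that detects all the other sources. We do this one distance scale at a time, starting from the sources farthest from $j$.

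> **Algorithm 1** (outline; details in Appendices B and D).
>
> 1. Append simulated independent copies of the other sources to the data.
> 2. At each scale, use the current instrument to filter out the more distant sources.
> 3. Fit a new instrument to the filtered data and add it to the current one.
> 4. Delete most copies of the sources near this scale, and pass to the next scale.
> 5. Read off a pilot direction and correct it by one efficient step.

There are two difficulties. First, the filter inverts a matrix whose noise can far exceed its smallest singular value. Random complex weights make the inverse nearly a martingale, and its fluctuations are governed by the energy (Lemma 3).

Second, the fit is accurate only column by column, while the next inversion needs accuracy in operator norm. The fit treats a source and its copies symmetrically. Deleting the copies therefore acts as a random restriction, which supplies the missing bound (Lemma 4).

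### 3.3 Attainment at fixed $K$

**Theorem 3 (No logarithm).** *If the sizes are equal, then $\mathcal R_j\le\epsilon(1+C\epsilon^{1/45})$ for all $n$ and $d$, with $C$ depending only on $(K,B)$.*

For fixed $K$ and equal sizes, it follows that $\mathcal R_j\to0$ exactly when $\epsilon\to0$, and then $\mathcal R_j\sim\epsilon$.

The prior used for Theorem 1 does not depend on $j$, so all three theorems can be averaged over sources. Suppose that every source meets the condition of Theorem 2, or that $K$ is fixed, the sizes are equal and $\max_jE_j/n\to0$. With known whitening, the minimax risk for $d^{-1}\sum_j\rho_j$ is then $(1+o(1))\sum_jE_j/(nd)$.

## 4 The dimension law for every $K$

**Corollary 1.** *Fix $D,C_1>0$, and suppose that $\#\{a\ne j:S_{aj}\le s^2\}\le C_1ds^D$ for all $s>0$. Let $f(d)=d^{2/D}$, $d\log d$ or $d$ according as $D<2$, $D=2$ or $D>2$. Then $\mathcal R_j=(1+o(1))E/n$ once $n\ge f(d)\,\mathrm{polylog}(n)$, uniformly in $K$ and the sizes.*

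*Proof.* The $i$-th smallest $S_{aj}$ is at least $(i/(C_1d))^{2/D}$. Summing gives $E=O(f(d))$, and Theorems 1 and 2 apply. ∎

The signatures need not lie in a low-dimensional subspace. When $D=3$ and $S_{\rm nn}(j)\asymp d^{-2/3}$, the sufficient sample size falls from $Kd^{5/3}$ to $d\,\mathrm{polylog}(d)$.

## 5 Discussion

**Many short environments.** Once the signatures are known, dividing the data among many environments costs at most a polylogarithmic factor in the threshold. It affects the leading term of the risk only through the energy.

**Limitations.** Our estimators use all the signatures, whereas the pencil of Bi et al. needs only $\mathbf p_j$. We do not treat unknown signatures or their conjecture on Jacobi sweeps. The exponent $C_0$ is large, so their threshold remains smaller when $S_{\rm nn}(j)\asymp1$ and $K$ grows slowly. We do not know whether the logarithms in Theorem 2 are necessary.

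---

## Notation and tools

Number the observations $t=1,\dots,n$, and let $k_t$ be the environment of $t$. Divide $x_t$ by $\mathbf p_j(k_t)^{1/2}$. In source coordinates ($A=I$) its covariance becomes $\Sigma_t=\operatorname{diag}(\lambda_a(t))$, where $\lambda_a(t)=\mathbf p_a(k_t)/\mathbf p_j(k_t)\in[B^{-2},B^2]$ and $\lambda_j\equiv1$.

For functions of $t$ let $\langle f,g\rangle=n^{-1}\sum_tf(t)g(t)$, with norm $\|f\|$. Put

$$\delta_a=\lambda_a-\langle\lambda_a,1\rangle,\qquad r_a=\|\delta_a\|<B^2,\qquad\mathcal E=\sum_{a\ne j}r_a^{-2}.$$

With known whitening let $c_a=1$. Otherwise let $c_a$ be the harmonic mean of $\lambda_a$, which minimises $\sum_t(\lambda_a(t)-c)^2/\lambda_a(t)$ over $c$. In both cases $E=\sum_{a\ne j}S_a^{-1}$, with $S_a=\|(\lambda_a-c_a)/\sqrt{\lambda_a}\|^2$.

An average of $\lambda_a$ with weights $\lesssim1/n$ differs from $\langle\lambda_a,1\rangle$ by $\lesssim r_a$. The harmonic mean is such an average. So is $1$, with weights $\mathbf p_j(k_t)/n$. Applying the same observation to $\lambda_a-\lambda_b$, we get

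$$S_a\asymp r_a^2,\quad|1-c_a|\lesssim r_a,\quad\|\lambda_a-\lambda_b\|\lesssim\|\delta_a-\delta_b\|,\quad E\asymp\mathcal E\gtrsim d.\tag{3}$$

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. The transpose $\top$ never conjugates. The off-diagonal part satisfies $\|\operatorname{off}X\|\le2\|X\|$. Below, $g$ is a standard real Gaussian vector, and the matrices may be complex.

**(T1)** Let a $d_1\times d_2$ matrix martingale start at zero and have increments with $\|X_i\|\le b$. Suppose that the sums of the conditional means of $X_iX_i^*$ and of $X_i^*X_i$ have norms at most $\sigma^2$. Then its norm ever reaches $s$ with probability at most $(d_1+d_2)e^{-s^2/(2\sigma^2+2bs/3)}$ (Tropp, 2011, Corollary 1.3). Vectorising gives a Frobenius version. For a Gaussian series $\sum_ig_iX_i$ with fixed $X_i$, the sum obeys the bound with $b=0$ (Tropp, 2012, Theorem 1.5).

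**(T2)** For $s\ge1$, $|g^\top Xg-\operatorname{tr}X|\le Cs\|X\|_F$ with probability at least $1-4e^{-s}$ (Rudelson and Vershynin, 2013). On this event $|g^\top Xg|\lesssim s\|X\|_*$.

**(T3)** By Wick's formula, $Y=Xgg^\top X'$ satisfies $\mathbb EYY^*\preceq3\|X'\|_F^2XX^*$ and $\mathbb EY^*Y\preceq3\|X\|_F^2X'^*X'$.

## A Proof of Theorem 1

Let $U=A^{-1}$ be Haar distributed if the whitening is known, and have independent standard Gaussian entries otherwise. Fix an estimator, normalise $z=U^{-\top}\hat b$ to unit length, and let $\bar\rho=\mathbb E(1-z_j^2)$ be its Bayes risk.

For $a\ne j$ put $\Xi=e_je_a^\top-c_ae_ae_j^\top$. Move $U$ along $e^{\theta\Xi}U$ with the data fixed. This flow preserves $\det U$ and the reference measure, Haar or Lebesgue. At $\theta=0$, the logarithmic derivative of the joint density is

$$-\sum_t\Big(1-\frac{c_a}{\lambda_a(t)}\Big)(Ux_t)_a(Ux_t)_j-(1-c_a)(UU^\top)_{aj}.$$

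Its second moment is $nS_a+d(1-c_a)^2\le(n+Cd)S_a$, by (3). Along the same flow,

$$-\frac{d}{d\theta}(z_az_j)=z_j^2-c_az_a^2-2(1-c_a)z_a^2z_j^2,$$

which has mean at least $1-C\bar\rho$.

We may integrate by parts, since $z_az_j$ and its derivative are bounded and the log-density ratio is a Gaussian quadratic form with coefficients $O(\theta)$. Cauchy–Schwarz gives $(1-C\bar\rho)_+^2\le(n+Cd)S_a\,\mathbb Ez_a^2$. Divide by $S_a$, sum over $a$, and use $d\lesssim E$:

$$\bar\rho\ge(1-C\bar\rho)_+^2\,\frac{\epsilon}{1+C\epsilon}.$$

The first claim follows by distinguishing whether $\bar\rho\ge\epsilon$, and the second by distinguishing whether $C\bar\rho\ge1/2$. ∎

## B The efficient step

Both estimators end in the same way. Let $L$ be large. We reserve a set $\mathcal B_*$ of observations such that

$$n-|\mathcal B_*|\lesssim n/L,\qquad n^{-1}\sum_{t\notin\mathcal B_*}\delta_a(t)^2\lesssim r_a^2/L\quad\text{for all }a.\tag{4}$$

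Let $c_a^*$ be $1$ for known whitening, and the harmonic mean of $\lambda_a$ over $\mathcal B_*$ otherwise. For $a\ne j$ define

$$y_a=(1-c_a^*/\lambda_a)\mathbf 1_{\mathcal B_*},\quad S_a^*=\|y_a\sqrt{\lambda_a}\|^2,\quad\psi_a=y_a/S_a^*,\quad\phi_a=\delta_a/r_a^2,$$

and put $\psi_j=\phi_j=0$. Since $|c_a^*-\langle\lambda_a,1\rangle|\lesssim r_a$, (4) gives $(1-C/L)S_a\le S_a^*\lesssim r_a^2$.

The efficient weights are $\Psi_t=\operatorname{diag}(\psi_a(t))$. We obtain them from an estimate $\hat C$ of $AA^\top$ and estimates $\hat\Phi_b$ of $\Phi_b=\operatorname{diag}(\langle\phi_a,\phi_b\rangle)_a$, with $\hat\Phi_j=0$.

Let $\mathcal Q$ be the set of families $(P_b)_{b\le d}$ with $P_b\succeq0$, $\operatorname{tr}P_b=1$ and $\sum_bP_b=I$. Two applications of Cauchy–Schwarz show that, on $\mathcal Q$,

$$\Big|\sum_{b\ne j}r_b^{-1}\operatorname{tr}(P_bXY_b)\Big|\le\sum_{b\ne j}r_b^{-1}\|P_b^{1/2}X\|_F\|Y_b\|\le\sqrt{\mathcal E}\,\|X\|_F\max_b\|Y_b\|.\tag{5}$$

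Let $\hat P$ maximise $\sum_b\operatorname{tr}(P_b\hat\Phi_b)$ over $\mathcal Q$. Given a pilot vector $u$, return

$$\hat b=u-\frac1n\sum_{t\in\mathcal B_*}\hat\Psi_t(x_tx_t^\top-I)u,\qquad\hat\Psi_t=\hat C^{-1/2}\Big(\sum_b\psi_b(t)\hat P_b\Big)\hat C^{-1/2}.\tag{6}$$

With unknown whitening $\sum_t\hat\Psi_t=0$, so the identity matrix drops out of (6). The next two lemmas are stated in source coordinates.

**Lemma 1 (Weights).** *Suppose that $|\sum_b\operatorname{tr}P_b(\hat\Phi_b-\Phi_b)|\le\tau\mathcal E$ on $\mathcal Q$, and that $\|\hat C-I\|^2\le\tau\le1/4$. Then $n^{-1}\sum_t\|\hat\Psi_t-\Psi_t\|_F^2\lesssim\tau\mathcal E$.*

*Proof.* The array $(P_b)_{aa}$ is doubly stochastic, so

$$\sum_b\operatorname{tr}(P_b\Phi_b)=\mathcal E-\tfrac12\sum_{a,b}(P_b)_{aa}\|\phi_a-\phi_b\|^2.$$

Comparing $\hat P$ with $P_b=e_be_b^\top$ gives $\sum_{a,b}(\hat P_b)_{aa}\|\phi_a-\phi_b\|^2\le4\tau\mathcal E$.

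By (3), both $\|y_a-y_b\|$ and $|\sqrt{S_a^*}-\sqrt{S_b^*}|$ are $\lesssim\|\delta_a-\delta_b\|$. For $0<r_a\le r_b$ it follows that

$$\|\psi_a-\psi_b\|\le\frac{\|y_a-y_b\|}{S_b^*}+\frac{\|y_a\|\,|S_a^*-S_b^*|}{S_a^*S_b^*}\lesssim\frac{\|\delta_a-\delta_b\|}{r_ar_b}=\|\phi_a-\phi_b\|.$$

The comparison also holds when one index is $j$, because $\|\psi_a\|\lesssim1/r_a$.

Kadison's inequality states that $(\sum_b\alpha_b\hat P_b)^2\preceq\sum_b\alpha_b^2\hat P_b$ for real $\alpha_b$. Take its $(a,a)$ entry with $\alpha_b=\psi_b(t)-\psi_a(t)$, and sum over $a$ and $t$. This proves the claim when $\hat C=I$. The factors $\hat C^{-1/2}$ contribute $\lesssim\|\hat C-I\|^2\mathcal E$. ∎

**Lemma 2 (One step).** *Let $u$, $\hat\Psi$ and the observations in $\mathcal B_*$ be independent. Suppose that the conclusion of Lemma 1 fails with probability at most $p$. Let $\mathcal A$ be an event determined by the construction of $u$, on which $u$ can be rescaled so that $u_j=1$ and $|u-e_j|\le1/L$. Suppose that, for distinct $a,b\ne j$,*

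$$\mathbb E[\mathbf 1_{\mathcal A}u_a^2]\le\kappa/(nr_a^2),\qquad\mathbb E[\mathbf 1_{\mathcal A}u_au_b]=0.$$

*If $\kappa\ge1$ and $\kappa\tau\lesssim L^{-2}$, then $\mathbb E\rho_j\le(1+C/L)\epsilon+p+\mathbb P(\mathcal A^c)$.*

*Proof.* Work on the two good events. Since $n^{-1}\sum_t\Psi_t(\Sigma_t-I)=I-e_je_j^\top$, we have $\hat b=e_j-\sum_{a\ne j}u_a\xi_a-\zeta$, where

$$\xi_a=\frac1n\sum_t(\lambda_a(t)-1)(\hat\Psi_t-\Psi_t)e_a,\qquad\zeta=\frac1n\sum_t\hat\Psi_t(x_tx_t^\top-\Sigma_t)u.$$

Cauchy–Schwarz and (3) give $\sum_{a\neq j}|\xi_a|^2/r_a^2\lesssim\tau\mathcal E$. Hence $\sum_au_a\xi_a$ has mean square $\lesssim\kappa\tau\epsilon$.

Given $u$ and $\hat\Psi$, the vector $\zeta$ is centred, with mean square

$$\frac1{n^2}\sum_t\Big[(u^\top\Sigma_tu)\,\|\hat\Psi_t\Sigma_t^{1/2}\|_F^2+|\hat\Psi_t\Sigma_tu|^2\Big].$$

At $u=e_j$ and $\hat\Psi=\Psi$ this equals $n^{-1}\sum_a1/S_a^*\le(1+C/L)\epsilon$. The errors in $u$ and $\hat\Psi$ change it by $\lesssim(L^{-1}+\sqrt\tau)\epsilon$. Finally, $\rho_j\le\min(1,|\hat b-e_j|^2)$. ∎

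## C Random phases and random restriction

**Parameters.** The following notation is used in Appendices C and D. Let $q$ be a large absolute integer, and put

$$C_0=3+24q(4q+2),\quad L=\lfloor\epsilon^{-1/C_0}\rfloor,\quad W=L^{2q},\quad M=W^4,\quad M_*=M^{4q+2}.$$

Under the hypothesis of Theorem 2, $L/\log n$ exceeds any prescribed constant depending on $B$.

The scales are $\mu_l=B^2L^{-l}$. Let $l_*\ge1$ be the first $l$ with $\mu_l^{-2}\ge M_*\mathcal E$. Put $\mu_*=\mu_{l_*}$, $\nu=1/(\mu_*\sqrt n)$ and $n_0=\lfloor n/L^2\rfloor$. Since $L^{C_0}=L^3M_*^3$,

$$M_*\mathcal E\le\mu_*^{-2}\le L^2M_*\mathcal E,\qquad\nu\le1/M_*,\qquad l_*\le\log n.\tag{7}$$

At scale $l$ we use the norm $\|X\|_l=\max\{\|X\|,(\mu_*/\mu_l)\|X\|_F\}$.

We write $x\prec y$ if $x\le L^Cy$ for an absolute $C$ **that does not depend on $q$**. A matrix of operator norm $\prec y$ is denoted $O_\prec(y)$. This notation absorbs $\log n$, $n/n_0$ and constants depending on $B$. The integer $q$ is chosen last, much larger than all these exponents.

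"With high probability" means outside an event of probability at most $n^Ce^{-L}$. We make polynomially many such statements, so they hold together with probability at least $1-n^{-3}$.

**Phases.** Let $\omega=2e^{i\vartheta}$, where $\vartheta$ has density $(1+\cos\vartheta)/(2\pi)$ on $[0,2\pi]$. Then $\mathbb E\omega=1$ and $\mathbb E\omega^m=0$ for $m\ge2$. Consequently $\mathbb E[\omega/(1+\omega\beta)]=1$ whenever $|\beta|\le1/4$. Below, $\omega_t$ and $g_t$ are independent copies of $\omega$ and $g$.

**Lemma 3 (Random phases).** *Let $\mu=\mu_l$, and let all fixed matrices below be real, with dimensions at most $2n$. Assume $\|\mathcal P^{-1}\|_l\prec1/\mu$. Let $(H_t,H_t')$ be at most $n$ pairs with $\|\sum_tH_tH_t^\top\|+\|\sum_tH_t'H_t'^\top\|\prec n$. In each pair, let one member have $\|\cdot\|\prec1$ and the other $\|\cdot\|_l\prec1/\mu$. Put*

$$\hat{\mathcal P}=\mathcal P+n_0^{-1}\sum_tH_t(\omega_tg_tg_t^\top-I)H_t'^\top.$$

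*For each fixed $U$, with high probability $\hat{\mathcal P}$ is invertible and*

$$\|U(\hat{\mathcal P}^{-1}-\mathcal P^{-1})\|_l\prec\nu\|U\mathcal P^{-1}\|_l.$$

*Proof.* Add the terms one at a time in uniformly random order, and let $R$ be the current inverse. Put $\alpha=\|U\mathcal P^{-1}\|_l$. Stop if $\|R\|_l$ or $\|UR\|_l$ exceeds twice its initial value. Before stopping,

$$\|R\|\prec1/\mu,\quad\|R\|_F\prec1/\mu_*,\quad\|UR\|\le2\alpha,\quad\|UR\|_F\le2\alpha\mu/\mu_*.$$

When $k$ terms remain, the next pair $(H,H')$ is uniform among them. So the conditional means of $HH^\top$ and $H'H'^\top$ are $O_\prec(n/k)$.

*The increment.* Put $Q=H'^\top RH/n_0$, so that $\|Q\|_*\prec\nu^2$. Let $Q_1=(I-Q)^{-1}$ and $\beta=g^\top Q_1Qg$. By the Woodbury and Sherman–Morrison formulas, the next inverse satisfies

$$R^+-R=\frac1{n_0}RH\Big(Q_1-\frac{\omega}{1+\omega\beta}Q_1gg^\top Q_1\Big)H'^\top R.\tag{8}$$

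By (T2), an event depending on $g$ but not on $\omega$ has high probability and ensures that $|\beta|\le1/4$ and that $X=U(R^+-R)$ obeys

$$\|X\|_F\prec n^{-1}\|URH\|_F\|H'^\top R\|_F\prec\nu^2\alpha.$$

We require the same with $I$ in place of $U$. If this event fails, we stop without taking the step.

*Mean.* Average (8) over $\omega$ and then over $g$. The bracket becomes $Q_1-Q_1^2=-Q_1QQ_1$. By Cauchy–Schwarz, the truncation changes the mean of $X$ by at most $\nu^2\alpha/n$ in Frobenius norm.

If $\|H'\|\prec1$, the main term has $\|\cdot\|_l\prec\|URH\|_F\|RH\|_F/(n^2\mu)$. If $\|H\|\prec1$, it has $\|\cdot\|_l\prec\alpha\|H'^\top R\|_F^2/n^2$. Averaged over the pair, each bound is $\prec\nu^2\alpha/k$.

*Variance.* Given the pair, (T3) yields

$$\mathbb EXX^*\preceq Cn_0^{-2}\|H'^\top R\|_F^2\,(URH)(URH)^*,$$
$$\mathbb EX^*X\preceq Cn_0^{-2}\|URH\|_F^2\,(H'^\top R)^*(H'^\top R).$$

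Bound the member with $\|\cdot\|\prec1$ by its norm, and average over the other. The resulting operator norms are $\prec\|R\|_F^2\|UR\|^2/(nk)$ and $\prec\|UR\|_F^2\|R\|^2/(nk)$. Both are $\prec\nu^2\alpha^2/k$. The trace is $\prec(\mu/\mu_*)^2\nu^2\alpha^2/k$.

Since $\sum_k1/k\prec1$, the two versions of (T1) show that the stopped process $UR$ moves by $\prec\nu\alpha$ in $\|\cdot\|_l$, with high probability. The same argument applies to $U=I$. By (7) neither norm doubles, so with high probability the process never stops. ∎

**Lemma 4 (Random restriction).** *Let $X$ be a random real square matrix of size at most $n$. Fix disjoint groups of $M$ coordinates, and suppose that the law of $X$ is invariant under orthogonal conjugation within each group. Let $X'$ be the principal submatrix on one prescribed coordinate from each group. With high probability, $\|\operatorname{off}X'\|\prec\|X\|/\sqrt M$.*

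*Proof.* Conjugate by independent Haar matrices in the groups, condition on $X$, and normalise $\|X\|=1$. The entries of $X'$ become $g_i^\top Xg_{i'}/(|g_i||g_{i'}|)$, with $g_i$ standard Gaussian on group $i$. With high probability all $|g_i|^2$ lie in $[M/2,2M]$.

Take disjoint sets $\mathcal J,\mathcal J'$ of groups. Let $Y$ have columns $g_i$, $i\in\mathcal J$, so that $\|Y\|^2\le2M$. Given $Y$, the block $(g_i^\top Xg_{i'})_{\mathcal J\times\mathcal J'}$ is a Gaussian series. Its two variance parameters are at most $2M$ and $\max_{i'}\|Y^\top X\Pi_{i'}\|_F^2$, where $\Pi_{i'}$ projects onto group $i'$.

Each $\|Y^\top X\Pi_{i'}\|_F^2$ is a nonnegative Gaussian quadratic form with mean at most $\|X\Pi_{i'}\|_F^2\le M$. It is therefore $\prec M$ by (T2). By (T1) the block has norm $\prec\sqrt M$.

Repeated bisection of the set of groups writes the off-diagonal part as a sum of $O(\log n)$ layers. Each layer consists of such blocks, on disjoint rows and disjoint columns. Summing the layers and dividing by the lengths proves the claim. ∎

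## D Proof of Theorem 2

**Batches.** Draw $L$ disjoint uniformly random batches of $n_0$ indices each, and let $\mathcal B_*$ be the rest. On a batch $\mathcal B$, let $\langle f,g\rangle_{\mathcal B}=n_0^{-1}\sum_{t\in\mathcal B}f(t)g(t)$ and $\theta_a=(\lambda_a-\langle\lambda_a,1\rangle_{\mathcal B})/r_a$. Put $\gamma_{ab}=\langle\delta_a,\delta_b\rangle/(r_ar_b)$. We set $\theta_j=0$ and $\gamma_{jb}=0$, and take $b\neq j$ throughout.

The function $\delta_a\delta_b/(r_ar_b)$ has supremum and mean square $\lesssim\mathcal E$. Apply Bernstein's inequality for sampling without replacement to it, to $\delta_a/r_a$, and to $\mathbf p_a(k_t)$. With high probability, every batch satisfies

$$\langle\theta_a,\theta_b\rangle_{\mathcal B}=\gamma_{ab}+O_\prec(\nu),\quad\langle\delta_a,\delta_a\rangle_{\mathcal B}\le2r_a^2,\quad\frac1{n_0}\sum_{t\in\mathcal B}\mathbf p_a(k_t)=1+O_\prec(\nu).\tag{9}$$

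These conditions involve only the signatures. Fix batches that satisfy them. Then (4) holds.

**Copies.** For $i<l_*$, call source $a$ *active* at scale $i$ if $\mu_{i+1}/W\le r_a\le W\mu_i$. A source is active at no more than $4q+2$ scales, and $j$ is never active. In round $l$, source $a$ has multiplicity $M^m\le M_*$, where $m$ counts the scales $i\ge l$ at which it is active.

To obtain these multiplicities, append independent simulated $N(0,\lambda_a(t))$ coordinates to $x_t$, and delete a prescribed subset of them after each round. This gives coordinate sets $\mathcal X_0\supseteq\dots\supseteq\mathcal X_{l_*}$, the last being the original $d$ coordinates. Their sizes are at most $M_*d\lesssim\nu^2n$. Matrices are restricted to later sets by taking principal submatrices.

A copy inherits $r_a$, $\theta_a$ and $\gamma_{ab}$ from its source. Define the diagonal matrices

$$r=\operatorname{diag}(r_a),\quad\Theta_t=\operatorname{diag}(\theta_a(t)),\quad\Gamma_b=\operatorname{diag}(\gamma_{ab})_a,\quad w_l=(r^2+\mu_l^2)^{1/2}.$$

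By (7), $\|\mu_lw_l^{-1}\|_l\le\sqrt2$.

**Instruments.** An instrument $G$ assigns a real square matrix $G_t$ to every index of every batch, with sum zero on each batch. Put

$$\|G\|_{\rm row}^2=\max_{\mathcal B}\Big\|\frac1{n_0}\sum_{t\in\mathcal B}G_tG_t^\top\Big\|,\quad G_{\mathcal B}[b]=\frac1{n_0}\sum_{t\in\mathcal B}\theta_b(t)G_t,\quad F_{\mathcal B}=\frac1{n_0}\sum_{t\in\mathcal B}G_t\Theta_t.$$

Then $\|F_{\mathcal B}\|\le2\|G\|_{\rm row}$, column $a$ of $F_{\mathcal B}$ is $G_{\mathcal B}[a]e_a$, and $n_0^{-1}\sum_{t\in\mathcal B}G_t\Sigma_t=F_{\mathcal B}\,r$.

**Round $l$, for $0\le l<l_*$.** Work on $\mathcal X_l$. Write $\mu=\mu_l$, $w=w_l$ and $G=\sum_{i<l}G^i$, where $G^i$ is the output of round $i$.

1. From a fresh batch compute $\hat C=n_0^{-1}\sum_t\mathbf p_j(k_t)x_tx_t^\top$.

2. From two fresh batches compute $\hat D$ and $\hat D'$, each of the form $n_0^{-1}\sum_t\omega_tG_tx_tx_t^\top$. Put
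$$\hat R=\begin{pmatrix}\mu\hat C&\hat D'^\top\\-\hat D&\mu\hat C\end{pmatrix}^{-1},\qquad\hat V=\mu\operatorname{Re}\hat R_{11}.\tag{10}$$
Do this three times, obtaining filters $\hat V_1,\hat V_2,\hat V_3$.

3. On a fresh batch, let $\tilde\theta_b$ be $\theta_b$ clipped at $\pm1/(\nu\mu)$ and then centred. Put $\hat Y_b=\hat V_1\big(n_0^{-1}\sum_t\tilde\theta_b(t)x_tx_t^\top\big)\hat V_2$.

4. Let $Z$ be the instrument that minimises $\sum_t\|Z_t\|_F^2$ subject to, for all $t$, $\mathcal B$ and $b$,
$$\|Z_t\|_l\le L^7,\quad\|Z\|_{\rm row}\le L^7\mu,\quad\|Z_{\mathcal B}[b]-\hat C^{1/2}\hat Y_b\hat C^{1/2}\|\le\mu/W.\tag{11}$$

5. Output $G_t^l=\mu^{-1}\hat C^{1/2}Z_t\hat C^{1/2}\hat V_3$. If an inverse does not exist or (11) is infeasible, output zero.

**Equivariance.** Under a change of coordinates $x\mapsto Tx$, the matrix $\hat C$ becomes $T\hat CT^\top$. If $G_t$ becomes $TG_tT^{-1}$, then $\hat Y_b$ and the blocks of $\hat R$ transform by $X\mapsto T^{-\top}XT^{-1}$. The input of (11) is conjugated by the orthogonal matrix $(T\hat CT^\top)^{-1/2}T\hat C^{1/2}$, and so is its unique solution. Hence $G_t^l$ becomes $TG_t^lT^{-1}$.

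A map that acts on $\mathcal X_l$ and fixes the deleted coordinates commutes with all earlier restrictions. By induction, the rule above holds for every such map. We may therefore assume $A=I$. Moreover, the unconditional law of $G^l$ is then invariant under orthogonal conjugation among the coordinates of $\mathcal X_l$ that belong to any one source.

**The induction.** We show that, with high probability, each round $i$ has a diagonal matrix $h^i\succeq0$ with the following properties, for all $t$, $\mathcal B$ and $b$.

- **(I1)** $\|G^i\|_{\rm row}\le L^{11}$ and $\|G_t^i\|_i\le L^{11}/\mu_i$.
- **(I2)** $\|G^i_{\mathcal B}[b]-h^i\Gamma_b\|\le L^{-q/2}$.
- **(I3)** $h_a^0+\dots+h_a^i\ge1/(8L)$ whenever $r_a\ge\mu_{i+1}$.
- **(I4)** For every $l'>i$, $\|\operatorname{off}(F^i_{\mathcal B})\,rw_{l'}^{-1}\|\le L^{-q}$ after restriction to $\mathcal X_{l'}$.

Assume them for $i<l$, and put $h=\sum_{i<l}h^i$. Steps 1 and 2 also apply to $l=l_*$.

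**Step 1: the population filter.** Let $F,F'$ be the matrices $F_{\mathcal B}$ of $G$ for the two batches in (10), and let $f,f'$ be their diagonal parts. By (I2), $f$ and $f'$ are within $L^{1-q/2}$ of $h$. Put

$$D=Fr,\quad D'=F'r,\quad J=D'^\top D+\mu^2,\quad V=\mu^2J^{-1},\quad v=\mu^2(ff'r^2+\mu^2)^{-1}.$$

By (I1) and (I4),

$$w^{-1}Jw^{-1}=(ff'r^2+\mu^2)w^{-2}+O_\prec(L^{-q}).$$

The diagonal matrix on the right is at least $L^{-3}$. Indeed, if $r_a\ge\mu$ then $f_a,f_a'\ge1/(16L)$ by (I3). If $r_a<\mu$, it suffices that $f_af_a'\ge-1/2$. Inverting gives

$$\|wVw\|\le2L^3\mu^2,\qquad\|w(V-v)w\|\prec L^{-q}\mu^2,\qquad V=I-r\,O_\prec(1/\mu).\tag{12}$$

The last relation follows from $I-V=rF'^\top FrJ^{-1}$. In particular, $\|V\|_l\le3L^3$.

The population version of (10) is

$$R^\circ=\begin{pmatrix}\mu&D'^\top\\-D&\mu\end{pmatrix}^{-1}=\begin{pmatrix}\mu J^{-1}&-J^{-1}D'^\top\\DJ^{-1}&\mu^{-1}(I-DJ^{-1}D'^\top)\end{pmatrix}.$$

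By (12), its first block row is $w^{-1}O_\prec(1)$, and $R^\circ_{21}=O_\prec(1)w^{-1}$.

For the last block, $R^\circ_{22}D=\mu DJ^{-1}$ gives $R^\circ_{22}(D+\mu)=O_\prec(1)$. Also $(D+\mu)w^{-1}=(fr+\mu)w^{-1}+O_\prec(L^{-q})$, and this diagonal is at least $1/(16L)$ by the same two cases. So $R^\circ_{22}=O_\prec(1)w^{-1}O_\prec(1)$. Altogether $\|R^\circ\|_l\prec1/\mu$.

**Step 2: the estimated filter.** Truncate the summands of $\hat C$ by (T2), and apply (T1) and (T3). With (9) this gives $\hat C=I+O_\prec(\nu)$.

Condition on $\hat C$ and on the earlier rounds. Let $\mathcal P$ be the mean of the matrix inverted in (10). A Neumann series gives $\mathcal P^{-1}=R^\circ(I+O_\prec(\nu))$.

Apply Lemma 3. Each pair consists of $\Sigma_t^{1/2}$ and $\pm G_t\Sigma_t^{1/2}$, padded with a zero block, so its hypotheses follow from (I1). We obtain $\|\hat R-R^\circ\|_l\prec\nu/\mu$. For each real $U$ independent of the two batches and their phases, we also obtain

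$$\|U(\hat V-V)\|_l\prec\nu\mu\,\|Uw^{-1}\|_l.\tag{13}$$

In particular, $\|\hat V-V\|_l\prec\nu$. We write $V_1,V_2,V_3$ and $v_1,v_2,v_3$ for the three instances of $V$ and $v$.

**Step 3: the filtered pencils.** Let $\Delta_b$ be the mean of the middle factor of $\hat Y_b$. It is diagonal, with entries $r_a\langle\tilde\theta_b,\theta_a\rangle_{\mathcal B}$. Clipping changes $\theta_b(t)$ by at most $\nu\mu\theta_b(t)^2$, and $|r_a\theta_a(t)|\le B^2$. Hence (9) gives $\Delta_b=r\Gamma_b+O_\prec(\nu)w$.

Given the filters, $\hat Y_b$ is a sum of independent Gaussian rank-one matrices. The filters have operator norm $\prec1$ and Frobenius norm $\prec\mu/\mu_*$. By (T3), both variance parameters are $\prec(\mu/\mu_*)^2/n=\nu^2\mu^2$. By (T2), the summands can be truncated at size $\prec\nu^2\mu^2/(\nu\mu)$, with negligible change of mean. So (T1) gives $\hat Y_b=\hat V_1\Delta_b\hat V_2+O_\prec(\nu\mu)$.

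Next,

$$\hat V_1\Delta_b\hat V_2-V_1\Delta_bV_2=\hat V_1\Delta_b(\hat V_2-V_2)+(\hat V_1-V_1)\Delta_bV_2.$$

The first term is $O_\prec(\nu\mu)$ by (13) with $U=\hat V_1\Delta_b$. The second is $O_\prec(\nu\mu)$ because $\|wV_2\|\prec\mu$. Therefore

$$\hat Y_b=V_1r\Gamma_bV_2+O_\prec(\nu\mu).\tag{14}$$

**Step 4: properties (I1)–(I3).** The instrument $Z_t^\circ=V_1r\Theta_tV_2$ is feasible for (11). The first two constraints follow from (12), and the third from (9), (14) and $\nu\le1/M_*$. Thus $Z$ exists. Its constraints give (I1), as well as

$$G^l_{\mathcal B}[b]=\mu^{-1}V_1r\Gamma_bV_2V_3+O_\prec(1/W).\tag{15}$$

By (12), replacing $V_1,V_2,V_3$ by $v_1,v_2,v_3$ changes the right side by $O_\prec(L^{-q})$. This proves (I2) with $h^l=v_1v_2v_3r/\mu$.

For (I3), only the coordinates with $\mu/L\le r_a<\mu$ and $h_a<1/2$ need checking. For these, $|f_a|,|f_a'|\le1$, so the $a$-th entries of $v_1,v_2,v_3$ are at least $1/2$. Hence $h_a^l\ge1/(8L)$.

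**Step 5: deleting copies gives (I4).** This step does not use the middle bound in (12), so the off-diagonal errors of earlier rounds are not amplified.

Fix $l'>l$ and a batch, and write $F=F^l_{\mathcal B}$. Split $\mathcal X_l$ into *far* coordinates ($r_a>W\mu$), *near* coordinates ($r_a<\mu_{l'}/W$) and the remaining *middle* ones. Let $\Pi_{\rm f},\Pi_{\rm n},\Pi_{\rm m}$ be the corresponding projections.

*Near columns.* We have $\|F\Pi_{\rm n}rw_{l'}^{-1}\|\le\|F\|/W\prec1/W$.

*Far columns.* By (11)–(13), $\|F\Pi_{\rm f}\|\le2\|G^l\Pi_{\rm f}\|_{\rm row}\prec\|\hat V_3\Pi_{\rm f}\|\prec1/W$.

*Middle columns.* Put $F^{\rm in}=\Pi_{\rm m}F\Pi_{\rm m}$ and $F^{\rm out}=(\Pi_{\rm f}+\Pi_{\rm n})F\Pi_{\rm m}$. The first bound in (12) gives $\|\Pi_{\rm f}V_1r\|\prec\mu/W$. The last one gives

$$\Pi_{\rm n}V_1r\Gamma_bV_2=\Pi_{\rm n}r\big(\Gamma_bV_2-O_\prec(1/\mu)\,r\Gamma_bV_2\big)=O_\prec(\mu/W).$$

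Column $a$ of $F$ is $G^l_{\mathcal B}[a]e_a$. By (15), every column of $F^{\rm out}$ therefore has length $\prec1/W$.

Each middle source is active at some scale in $[l,l')$, so its multiplicity falls by a factor of at least $M$ from $\mathcal X_l$ to $\mathcal X_{l'}$. Group each surviving middle coordinate with $M-1$ deleted coordinates of the same source.

Orthogonal maps within these groups commute with $\Theta_t$ and the three projections. By equivariance, Lemma 4 applies to the unconditional laws of $F^{\rm in}$ and $(F^{\rm out})^\top F^{\rm out}$. Both matrices have norm $\prec1$. After restriction to $\mathcal X_{l'}$, their off-diagonal parts are thus $O_\prec(W^{-2})$.

The diagonal of the second matrix is also $O_\prec(W^{-2})$. So the restriction of $F^{\rm out}$ is $O_\prec(1/W)$.

Adding the four pieces bounds the left side of (I4) by $O_\prec(L^{-2q})$. This is at most $L^{-q}$ for large $q$, which closes the induction.

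**Step 6: the pilot.** Run the construction twice, with disjoint batches and independent randomisation. End each run by computing $\hat C$ and (10) once more, at $\mu=\mu_*$ on the original coordinates. This uses $2(8l_*+3)\le L$ batches. Now $\|\cdot\|_{l_*}$ is the Frobenius norm, and $r_a\ge\sqrt{M_*}\,\mu$ for $a\ne j$.

In the first run, let $u'$ be a top right singular vector of $\hat C^{1/2}\hat V\hat C^{1/2}$, and put

$$u=\hat V\hat C^{1/2}u'.\tag{16}$$

Since $De_j=D'e_j=0$, the matrix $V'=V-e_je_j^\top$ vanishes in row and column $j$. By (12), $\|V'\|\prec1/M_*$ and $|e_a^\top V'|\prec\mu/r_a$. So $V$ has a singular gap of at least $1/2$, and singular vector perturbation gives $\hat C^{1/2}u'=\pm e_j+O_\prec(\nu)$.

It follows that $u=\pm e_j+O_\prec(\nu)$. Using (13) with $U=e_a^\top$, we also get

$$|u_a|\prec\nu\,|e_a^\top V'|+|e_a^\top(\hat V-V)|\prec\frac{\nu\mu}{r_a}=\frac1{\sqrt n\,r_a}\qquad(a\ne j).$$

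Let $\mathcal A$ be the event that the top singular value is simple and these bounds on $u$ hold. It has high probability and is invariant under sign changes of the sources. Those changes preserve the law of the data, so the normalised pilot has $\mathbb E[\mathbf 1_{\mathcal A}u_au_b]=0$ for distinct $a,b\ne j$. It meets the conditions of Lemma 2 with $\kappa\prec1$.

**Step 7: the weights, and conclusion.** In the second run, fix any batch and put

$$\hat\Phi_b=r_b^{-1}\hat C^{1/2}(\operatorname{Re}\hat R_{21})\,G_{\mathcal B}[b]\,\hat C^{1/2}.$$

Column $j$ of $R^\circ_{21}=DJ^{-1}$ vanishes, and Step 1 gives

$$R^\circ_{21}=fr(ff'r^2+\mu^2)^{-1}+O_\prec(L^{-q})w^{-1}.$$

Let $N$ be diagonal, with $N_{jj}=0$ and $N_{aa}=1/(h_ar_a)$ otherwise. By (I3), $\|N\|_F\prec\sqrt{\mathcal E}$. Recall that $f,f'=h+O_\prec(L^{-q/2})$, that $\mu^2/r_a^2\le1/M_*$, and that $\|\hat R-R^\circ\|_F\prec\nu/\mu$. With (7) and (I2), these give

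$$\|\operatorname{Re}\hat R_{21}-N\|_F\prec L^{-q/2}\sqrt{\mathcal E},\qquad G_{\mathcal B}[b]=h\Gamma_b+O_\prec(L^{-q/2}).$$

The factors $\hat C^{1/2}$ preserve both estimates. Since $\Phi_b=r_b^{-1}Nh\Gamma_b$, two applications of (5) verify the hypothesis of Lemma 1 with $\tau\prec L^{-q/2}$.

For large $q$ we have $\kappa\tau\le L^{-2}$, and Lemma 2 gives

$$\mathbb E\rho_j\le(1+C/L)\epsilon+2n^{-3}\le(1+C'/L)\epsilon.$$

It remains to pass from source coordinates to general $A$. Under $x\mapsto Tx$, the matrices $\hat\Phi_b$ and the maximisers $\hat P$ are orthogonally conjugated, $\hat\Psi_t$ becomes $T^{-\top}\hat\Psi_tT^{-1}$, and $u$ becomes $T^{-\top}u$. So (6) is equivariant under orthogonal maps when the whitening is known, and under all invertible maps otherwise. The bound therefore holds for every admissible $A$. ∎

## E Proof of Theorem 3

Here constants may depend on $(K,B)$. Since $\mathcal R_j\le1$, we may assume that $\epsilon$ is small. Put

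$$L=\epsilon^{-1/45},\quad n_0=\lfloor n/L\rfloor,\quad\mu=L^{-2}\mathcal E^{-1/2},\quad\nu=1/(\mu\sqrt{n_0})\asymp L^{-20}.$$

**The pencil.** Take real antisymmetric matrices $\sigma_1,\dots,\sigma_K$ of size $2^K$ that anticommute and square to $-I$. Let $\bar\sigma$ be their average, and write $\sigma(f)=K^{-1/2}\sum_kf(k)\sigma_k$. Let $\hat C$ be the pooled covariance of $n_0$ unscaled observations from each environment.

For each environment $k$ and each $i\le2^K$, take a set $\mathcal B_{ki}$ of $n_0$ further observations from that environment. Define

$$\hat R^{-1}=\mu I\otimes\hat C+\frac1{n_0\sqrt K}\sum_{k,i}\sum_{t\in\mathcal B_{ki}}\omega_t\,\big((\sigma_k-\bar\sigma)e_i\otimes x_t\big)(e_i\otimes x_t)^\top.$$

The blocks of $\hat R$ transform as in Appendix D, so assume $A=I$. With $\hat C$ replaced by $I$, the mean of the right side acts on source $a$ as $\mu+\sigma(\delta_a)$. Its inverse $R^\circ$ acts as $(\mu-\sigma(\delta_a))/(\mu^2+r_a^2)$. Hence $\|R^\circ\|_F\lesssim1/\mu$.

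The standard Gaussian covariance bound gives $\mathbb E\|\hat C-I\|^4\lesssim(d/n_0)^2\lesssim\nu^4$. So $\|\hat C-I\|\le\nu^{1/4}$ except with probability $\lesssim\nu^3$. Condition on such a $\hat C$. The inverse of the conditional mean is $R_0=R^\circ(I+O(\|\hat C-I\|))$.

**The martingale.** Add the $O(n_0)$ centred terms in a fixed order, with successive inverses $R_m$. Formula (8) applies, now with $\|H\|,\|H'\|\lesssim1$. Stop when $\|R_m-R_0\|_F>\nu^{1/4}/\mu$, or just before a step with $|\beta|>1/4$.

Before stopping, $\|Q\|_F\lesssim\nu/\sqrt{n_0}$ and $|\operatorname{tr}Q_1Q|\lesssim\nu\sqrt{d/n_0}$. By (T2), a step has $|\beta|>1/4$ with probability $\lesssim e^{-c\sqrt{n_0}}$.

For fixed $U$, (8) shows that an increment of $UR_m$ has conditional $L^4$ norm $\lesssim\nu\|UR_m\|_F/\sqrt{n_0}$, measured in Frobenius norm. Averaging over $\omega$ as in Lemma 3, its conditional mean has norm $\lesssim\nu\|UR_m\|_F/n_0$. Burkholder's inequality in Hilbert space then gives, for the stopped process,

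$$\max_m\big(\mathbb E\|U(R_m-R_0)\|_F^4\big)^{1/4}\lesssim\nu\max_m\big(\mathbb E\|UR_m\|_F^4\big)^{1/4}.$$

Since $\nu$ is small, the left side is $\lesssim\nu\|UR_0\|_F$.

Let $\mathcal A$ be the event that $\|\hat C-I\|\le\nu^{1/4}$ and no stopping occurs. It is invariant under sign changes of the sources. Markov's inequality with $U=I$ gives $\mathbb P(\mathcal A^c)\lesssim\nu^3\lesssim\epsilon/L$. Moreover,

$$\mathbb E\big[\mathbf 1_{\mathcal A}\|U(\hat R-R^\circ)\|_F^2\big]\lesssim\nu^2\|UR^\circ\|_F^2.\tag{17}$$

**The pilot.** Let $\hat R_{11}$ be the first $d\times d$ block. Put $\hat V=\mu\operatorname{Re}\hat R_{11}$, and define $u$ by (16). The population value of $\hat V$ is $V=\mu^2(r^2+\mu^2)^{-1}$.

On $\mathcal A$, both $\hat C^{1/2}u'$ and $u$ are within $C\eta$ of $\pm e_j$, where $\eta=\|\hat V-V\|+\|\hat C-I\|\lesssim L^{-5}$. Hence

$$|u_a|\lesssim\eta\,\mu/r_a+|e_a^\top(\hat V-V)|\qquad(a\ne j).$$

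By (17), $\mathbb E[\mathbf 1_{\mathcal A}u_a^2]\lesssim\nu^2\mu^2/r_a^2\lesssim L/(nr_a^2)$. Sign symmetry removes the cross moments. So the pilot meets the conditions of Lemma 2 with $\kappa\lesssim L$.

**The weights.** Repeat the construction on fresh observations. With $\operatorname{tr}_1$ the partial trace over the first tensor factor, put

$$\hat\Phi_b=2^{-K}\hat C^{1/2}\operatorname{tr}_1\big[(\sigma(\phi_b)\otimes I)\operatorname{Re}\hat R\big]\hat C^{1/2}.$$

At $\hat R=R^\circ$ and $\hat C=I$ this is $\operatorname{diag}(\langle\delta_a,\phi_b\rangle/(r_a^2+\mu^2))_a$. On the good event of this run, we therefore have $\hat\Phi_b-\Phi_b=\sum_k\phi_b(k)X_k$, with matrices $X_k$ that do not depend on $b$ and satisfy

$$\|X_k\|_F\lesssim\nu^{1/4}/\mu+L^{-4}\sqrt{\mathcal E}\lesssim L^{-3}\sqrt{\mathcal E}.$$

Since $|\phi_b(k)|\le\sqrt K/r_b$, (5) verifies the hypothesis of Lemma 1 with $\tau\lesssim L^{-3}$.

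The two runs use the same fraction $O(1/L)$ of every environment, so (4) holds. Lemma 2 gives $\mathbb E\rho_j\le(1+C/L)\epsilon$. ∎
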